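# Everywhere stationarity versus explosion: random multiplication auto-regressions of infinite order

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auto-regression of finite order with independent integer-valued random coefficients (RMINAR) is strictly stationary for all parameter values, as long as each coefficient can vanish. This paper determines when that property survives at infinite order. Let $\Phi_{it}$ be the coefficient at lag $i$. Assume that the weights $J_i=-\log \mathbb P(\Phi_{it}=0)$ are summable and that the innovation is non-degenerate, and put
$$\beta=\liminf_{n\to\infty}\frac1{\log n}\sum_{i\ge1}\min(i,n)J_i .$$
The $\mathbb N_0$-valued and $\mathbb Z$-valued models have a causal stationary solution under every change of finitely many coefficient laws that keeps an atom at zero if and only if $\beta\le1$. With multiplicative errors the condition is $s^2\beta\le 1$, where $s$ is the probability of a nonzero error. No moments are required, and the weights need not be monotone or regular. The main step concerns oriented long-range percolation on $\mathbb Z$. For arbitrary summable weights, a large nearest-neighbour weight produces percolation if and only if $\beta>1$, and a positive percolation probability $\theta$ satisfies $\beta\theta^2\ge1$. This extends the sharp threshold known for inverse-square weights.

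## 1 Introduction

Persistence in a time series is often modeled by letting the present depend on the whole past. The usual conditions for stationarity of such models bound the size of the coefficients. The thinning-based INAR($\infty$) model is stationary when its coefficients add up to less than one (Kirchner, 2016). For ARCH($\infty$) equations, a bound on fractional moments is enough (Douc *et al.*, 2008).

The RMINAR($p$) models of Aknouche, Gouveia and Scotto (2023) need no such bound. If each integer-valued coefficient vanishes with positive probability, the process forgets its past from time to time. It is therefore stationary *everywhere* in the parameter space, possibly with infinite mean. Those authors name greater persistence as a direction for further work. With infinitely many lags, however, there may be no date at which the whole past is forgotten. How much memory can an RMINAR model carry and still be everywhere stationary?

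This paper answers the question for all three RMINAR models. The answer depends on the coefficients only through the number $\beta$ above. The nonzero coefficients form an oriented long-range percolation on the time axis, and the work lies in understanding that percolation for arbitrary weights.

The classical percolation results concern weights that can be compared pointwise with $b/i^2$. Without orientation, Newman and Schulman (1986) and Imbrie and Newman (1988) obtained percolation for $b>1$ and a large nearest-neighbour weight. Aizenman and Newman (1986) proved that $\theta>0$ implies $b\theta^2\geq1$. Duminil-Copin *et al.* (2020) gave short proofs of both facts. The oriented case with $b>1$ is harder and was settled by Marchetti *et al.* (2010), which is the closest earlier work. These comparisons say nothing when, for instance, only the lags $2^k$ are present. The ratio defining $\beta$ is not new: Wang *et al.* (2026) use it to study the onset of order in Ising chains with irregular couplings. That model has no orientation.

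Here the oriented threshold is obtained, with its exact constant, for every summable sequence of weights. The proof is a Peierls argument. Its multiscale description of a set follows the tradition of Fröhlich and Spencer (1982) and Cassandro *et al.* (2005). Two further devices are used. First, half of the boundary points of a blocking set are located by open arcs at almost no cost, which yields the constant one. Second, boundary points that line up along long lags are encoded together, which handles sparse weights.

The paper proceeds as follows. Section 2 states the percolation theorems. Section 3 applies them to the three models. Section 4 gives examples and Section 5 concludes. The proofs are in the appendices.

## 2 Oriented percolation with arbitrary weights

### 2.1 The model and its index

Let $J=(J_i)_{i\ge1}$ be non-negative and summable, and let $s\in(0,1]$. Each site of $\mathbb Z$ is open with probability $s$. Each arc $(x,y)$, with tail $x$ and head $y>x$, has weight $J_{y-x}$ and is open with probability $1-e^{-J_{y-x}}$. All states are independent. A path follows arcs from tail to head, and it is open if all its sites and arcs are open.

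Let $\theta(J,s)$ be the probability that an infinite open path starts at $0$. By reflection, it is also the probability that an infinite open path ends at $0$. Almost surely each site meets finitely many open arcs. Put
$$T(n)=\sum_{i\ge n}J_i,\qquad F(n)=\sum_{i\ge1}\min(i,n)J_i,\qquad \beta=\liminf_{n\to\infty}\frac{F(n)}{\log n}\in[0,\infty].$$
Changing finitely many weights does not affect $\beta$. Note also that
$$\theta(J,s)\le s\,(1-e^{-T(1)})<s. \tag{1}$$

### 2.2 The threshold

**Theorem 1.** *For every summable $J$ and every $s\in(0,1]$, if $\theta(J,s)>0$ then $\beta\,\theta(J,s)^2\ge1$. In particular, $\theta(J,s)=0$ whenever $s^2\beta\le1$.*

*Proof.* See Appendix A.

**Theorem 2.** *Fix a summable sequence $(J_i)_{i\ge2}$ with $\beta>1$. Then $\theta(J,1)\to1$ as $J_1\to\infty$.*

*Proof.* See Appendix B.

**Remark 1.** Forgetting the orientation only adds paths. Theorem 2 therefore also holds for ordinary long-range percolation on $\mathbb Z$.

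## 3 Random multiplication models of infinite order

Throughout, $\{\Phi_{it},t\in\mathbb Z\}$ $(i\ge1)$, $\{\varepsilon_t\}$ and $\{\omega_t\}$ are mutually independent iid sequences of integer-valued variables, and $\varepsilon_t$ is non-degenerate. Two conditions are imposed.

**A0.** $\mathbb P(\Phi_{it}=0)>0$ for every $i$.

**A1.** $\sum_i\mathbb P(\Phi_{it}\ne0)<\infty$.

By the Borel–Cantelli lemmas, **A1** says exactly that finitely many coefficients are nonzero at each date. Together, the conditions mean that $J_i=-\log\mathbb P(\Phi_{it}=0)$ is summable. The arc $(t-i,t)$ is declared open when $\Phi_{it}\neq0$.

A solution is an a.s. finite process, with values in the state space of the model, that satisfies the model equation. It is *causal* if $(Y_u)_{u\le t}$ is independent of the inputs after $t$, for every $t$. A model is *stationary* if it has a causal strictly stationary solution. It is *everywhere stationary* if it stays stationary whenever the laws of finitely many coefficients are replaced by laws on the same state space that satisfy **A0**.

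### 3.1 The $\mathbb N_0$-valued RMINAR($\infty$) model

Consider, with $\mathbb N_0$-valued inputs,
$$Y_t=\sum_{i\ge1}\Phi_{it}Y_{t-i}+\varepsilon_t,\qquad t\in\mathbb Z. \tag{2}$$

**Theorem 3.** *Assume **A0** and **A1**.*

*i) If $\theta(J,1)=0$, then (2) has a unique solution, which is causal, strictly stationary and ergodic. If $\theta(J,1)>0$, then (2) has no solution.*

*ii) The model is everywhere stationary if and only if $\beta\le1$. If $\beta>1$ and the other laws are fixed, there is no solution once $\mathbb P(\Phi_{1t}=0)$ is small enough.*

For Poisson coefficients, $J_i$ is the mean of $\Phi_{it}$. It is then natural to scale all the means together.

**Proposition 1.** *In (2), let $\Phi_{it}$ be Poisson with mean $c\phi_i$, where $c>0$, $\phi_1>0$ and $\sum_i\phi_i=1$. Let $\beta$ be the index of $(\phi_i)$.*

*i) If $\beta=0$, the model is stationary for every $c$.*

*ii) If $\beta>0$, there is $c_*\in(1,\infty)$ such that the model is stationary for $c<c_*$ and has no solution for $c>c_*$.*

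*iii) If $0<\beta<\infty$, then $\theta(c_*\phi,1)\ge(c_*\beta)^{-1/2}$, so there is no solution at $c_*$.*

Taking expectations in (2) shows that the stationary solutions with $c\ge1$ have infinite mean.

### 3.2 The $\mathbb Z$-valued model

Now let the inputs and the solution of (2) be $\mathbb Z$-valued. Contributions of different paths can cancel, so percolation alone no longer proves that a solution fails to exist. The threshold is nevertheless the same.

**Theorem 4.** *Under **A0** and **A1**, the $\mathbb Z$-valued model is everywhere stationary if and only if $\beta\le1$, and its solution is then unique and ergodic. If $\beta>1$ and the other laws are fixed, there is no causal strictly stationary solution once $\max_a\mathbb P(\Phi_{1t}=a)$ is small enough.*

The last condition holds, for example, for a Skellam coefficient with large variance.

### 3.3 The model with multiplicative errors

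Consider, with $\mathbb N_0$-valued inputs,
$$Y_t=\Big(1+\omega_t+\sum_{i\ge1}\Phi_{it}Y_{t-i}\Big)\varepsilon_t. \tag{3}$$
The site $t$ is declared open when $\varepsilon_t\ne0$, so that $s=\mathbb P(\varepsilon_t\neq0)$.

**Theorem 5.** *Under **A0** and **A1**, Theorem 3 i) holds for (3) with $\theta(J,s)$ in place of $\theta(J,1)$. The model is everywhere stationary if and only if $s^2\beta\le1$.*

The results of this section are proved in Appendix C.

## 4 Illustrations

**Example 4.1** (regular weights). If $\sum iJ_i<\infty$, then $\beta=0$. This covers finite order and geometric decay. If $J_i\sim b/i^2$, then $\beta=b$. The long-memory weights $J_i\sim b\,i^{-1-d}$, with $b>0$ and $0<d<1$, give $\beta=\infty$, so none of the three models is then everywhere stationary.

**Example 4.2** (dyadic lags). Let $J_{2^k}=b2^{-k}$ and let all other weights vanish. Then $F(n)=b\log_2n+O(1)$. The additive models are everywhere stationary exactly when $b\le\log2$.

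**Example 4.3** (very sparse lags). Suppose that the only lags are $n_1<n_2<\cdots$.

i) Let $n_k\ge3^k$ and $J_{n_k}=2^{-k}$. For $n_k\le n<n_{k+1}$ one has $F(n)\ge n2^{-k}\ge n^{1-\log2/\log3}$. Everywhere stationarity fails, however fast the lags grow.

ii) Let $n_{k+1}=2^{n_k}$ and $J_{n_k}=n_k^{-1/2}$. At $n=\lfloor n_{k+1}^{1/2}\rfloor$ one has $F(n)=O(n_k^{1/2})=o(\log n)$. All three models are everywhere stationary, although $J_i=i^{-1/2}$ infinitely often.

## 5 Conclusion

Under **A0** and **A1**, the single number $\beta$ decides whether the everywhere stationarity of RMINAR models extends to infinite order. The threshold is $1$ for the additive models and $s^{-2}$ for multiplicative errors. Two finer questions are not settled here. One is stationarity at $c_*$ when $\beta=\infty$. The other is an exact criterion for an individual $\mathbb Z$-valued model with $\theta(J,1)>0$.

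## Appendix A. Proof of Theorem 1

As in Aizenman and Newman (1986), only arcs with two well-connected ends are counted. Their renormalization is replaced by translation invariance and Jensen's inequality.

Suppose $\theta=\theta(J,s)>0$, and fix $i$ with $J_i>0$. Let $X$ be the set of sites at which an infinite open path ends. Let $h(y)$ be the supremum of the number of sites on an open path starting at $y$, with $h(y)=0$ if $y$ is closed. By König's lemma, $\theta_R:=\mathbb P(h(0)\ge R)$ decreases to $\theta$.

Fix $R\ge2$ and put $\Xi=\{x\in X:h(x)\ge R\}$. The translates by $0,\dots,n$ of the event $\{\Xi\cap[0,n]=\{0\}\}$ are disjoint. This event therefore has probability at most $1/(n+1)$.

The event $B=\{h(i)=R-1\}$ has positive probability. Suppose that:

- $0\in X$, $B$ occurs and the arc $(0,i)$ is open;
- every arc $(x,y)$ with $x\le0<y\le n$, $x\in X$ and $h(y)\ge R$ is closed.

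On $B$, the arc $(0,i)$ is not among those required to be closed. The first condition gives $0\in\Xi$. The second gives $\Xi\cap[1,n]=\emptyset$, because an infinite open path ending in this set would use one of those arcs.

The configuration on $(-\infty,0]$, the configuration on $[1,\infty)$ and the arcs between them are independent. Conditioning on the first two and applying Jensen's inequality gives
$$\frac1{n+1}\ge\theta\,\mathbb P(B)(1-e^{-J_i})\exp\Big(-\sum_{x\le0<y\le n}J_{y-x}\,\mathbb P(x\in X\mid0\in X)\,\mathbb P(h(y)\ge R\mid B)\Big).$$

Let $\eta>0$. The product measure is mixing under translations. Hence there is $M$ such that the product of the two conditional probabilities is at most $\theta\theta_R+\eta$ when $-x,y>M$. The other pairs have total weight at most $(2M+1)T(1)$, and all pairs together have weight $F(n)$. It follows that
$$\log n\le(\theta\theta_R+\eta)F(n)+O(1).$$
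Letting $n\to\infty$, then $\eta\to0$ and $R\to\infty$, gives $\beta\theta^2\ge1$. The last assertion follows from (1). ∎

## Appendix B. Proof of Theorem 2

The proof relies on four lemmas. Lemmas 1 and 2 concern an arbitrary finite set. Lemmas 3 and 4 describe a search for a set that blocks percolation.

Fix $1<\gamma<\gamma'<\beta$. Since $\beta>0$, we have $T(n)>0$ for all $n$. Intervals are intervals of integers, and their length is their cardinality. Put
$$\ell_k=2^{k^2}\quad(k\ge0),\qquad \Delta_k=\log(\ell_k/\ell_{k-1})=(2k-1)\log2\quad(k\ge1).$$
For $k\ge0$, let $\nu_k$ be the probability law $\nu_k(r)=J_r\mathbf 1\{r\ge\ell_{k+1}\}/T(\ell_{k+1})$. For $t\in\mathbb Z$, define
$$\pi_k(t)=4^k\Big(\mathbf 1\{|t|\le4\ell_{k+3}\}+\nu_k\big\{r:\big||t|-r\big|\le2\ell_{k+3}\big\}\Big).$$
These functions do not involve $J_1$, and
$$\sum_t\pi_k(t)\le19\cdot4^k\ell_{k+3}. \tag{4}$$

### B.1 Coarsening a finite set

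Let $A\subset\mathbb N_0$ be finite, with $0\in A$, and suppose that it consists of $m$ maximal intervals. Its complement in $\mathbb Z$ consists of the *gaps* $G_0=(-\infty,0)$ and $G_j=[w_j,v_j)$, $1\le j\le m$, in increasing order. Here $v_m=\infty$, and we set $v_0=0$. The points $w_1,\dots,w_m$ are the *starts*. Together with $v_0,\dots,v_{m-1}$ they form the $2m$ *walls*. Put
$$D(r)=\#\{x\in A:x+r\notin A\},\qquad \mathcal E=\sum_{r\ge2}J_rD(r).$$
The arcs leaving $A$ have total weight $J_1m+\mathcal E$.

Let $\sigma_0$ be the indicator of $A^c$. Obtain $\sigma_k$ from $\sigma_{k-1}$ as follows.

- If $k$ is odd, turn every maximal interval of zeros of length at most $\ell_k$ into ones.
- If $k$ is even, turn every maximal interval of ones of length at most $\ell_k$ into zeros.

Let $W_k=\{x:\sigma_k(x-1)=0,\ \sigma_k(x)=1\}$. Then $W_0$ is the set of starts, and the sets $W_k$ decrease and are eventually empty. The *level* $\operatorname{lev}(w)$ of a start is the first $k$ with $w\notin W_k$. Every altered interval begins at a wall, so
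$$E_k:=\{\sigma_k\ne\sigma_0\}\subset\bigcup_{z\text{ a wall}}[z,z+\ell_k),\qquad |E_k|\le2m\ell_k. \tag{5}$$

**Lemma 1.** *Let $k\ge1$. For all but at most $2\cdot4^{-k}m$ points $w\in W_{k+2}$, there are intervals*
$$I_w\subset A\cap[w-\ell_{k+2},w),\qquad I'_w\subset A^c\cap[w,w+\ell_{k+2})$$
*of length $\ell_k$. They can be chosen so that the convex hulls of the sets $I_w\cup I_w'$ are disjoint.*

Such points $w$ are called *$k$-clean*.

*Proof.* Write $\{k+1,k+2\}=\{a,b\}$ with $a$ odd. Put $U=[w-\ell_a,w)$ and $U'=[w,w+\ell_b)$. Since $w$ survives stages $a$ and $b$, we have $\sigma_{a-1}=\sigma_a=0$ on $U$ and $\sigma_{b-1}=\sigma_b=1$ on $U'$. Even stages preserve zeros and odd stages preserve ones. Hence $\sigma_{k+2}$ is $0$ on $U$ and $1$ on $U'$, and the windows $U\cup U'$ of different points $w$ are disjoint.

Cut $U$ into $4^{a-1}\ge4^k$ pieces of length $2\ell_{a-1}$. If some piece contains no wall, its right half misses $E_{a-1}$ by (5). That half lies in $A$ and contains a suitable $I_w$. The same argument in $U'$ gives $I'_w$. If either choice fails, the window contains at least $4^k$ of the $2m$ walls. ∎

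### B.2 A random forest on the starts

The next construction is a random contraction in the spirit of Karger (1993). Begin with no edges on the vertex set $W_0$, and perform rounds $j=0,1,2,\dots$

During round $j$, a *class* is a nonempty intersection of $W_j$ with a tree of the current forest. Let $n$ be the current number of classes. Let $Z$ be the sum of $\pi_j(w-w')$ over unordered pairs of points of $W_j$ in different classes. As long as $Z>n$, choose such a pair with probability $\pi_j(w-w')/Z$, join it by an edge with *mark* $j$, and update $n$ and $Z$.

The outcome is a marked forest $\mathcal T$. Its *cost* is
$$K(\mathcal T)=\sum_{\text{edges }e}\log\ell_{\operatorname{mark}(e)}+\sum_{\text{trees }H}\ \max_{w\in H}\log\ell_{\operatorname{lev}(w)}.$$

**Lemma 2.** *i) Summing over all possible outcomes,*
$$\sum_{\mathcal T}\ \prod_{e=\{w,w'\}\in\mathcal T}\pi_{\operatorname{mark}(e)}(w-w')\ge1 .$$

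*ii) Every possible outcome satisfies $\gamma K(\mathcal T)\le\mathcal E+C_0m$, where $C_0$ depends only on $\gamma$, $\gamma'$ and $(J_i)_{i\ge2}$.*

*Proof.* i) Condition on the rounds before $j$. A given set of $q$ edges can be chosen in round $j$ in at most $q!$ orders. In each order, the successive denominators $Z$ exceed $q$ distinct positive integers, so their product is at least $q!$. Thus the probability of $\mathcal T$ is at most the displayed product. These probabilities add up to one.

ii) Let $N_j$ be the number of classes at the end of round $j$. The edges with mark above $j$ form a forest on these classes, and its components correspond to the final trees that meet $W_j$. So exactly $N_j$ terms of $K(\mathcal T)$ have index above $j$, and
$$K(\mathcal T)=\sum_{j\ge0}N_j\Delta_{j+1}. \tag{6}$$

*Step 1: short lags.* Let $k\geq1$ and $r\le\ell_k$. For a $k$-clean point $w$, every residue class modulo $r$ meets both $I_w$ and $I'_w$. It therefore contains a step from $A$ to $A^c$ within their hull. Each $k$-clean point thus contributes at least $r$ to $D(r)$, and
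$$N_{k+2}\le|W_{k+2}|\le d_k+2\cdot4^{-k}m,\qquad d_k:=\min_{1\le r\le\ell_k}\frac{D(r)}r. \tag{7}$$

*Step 2: long lags.* We show that, for $k\ge1$,
$$N_{k+2}\le\frac{2\mathcal E}{\ell_kT(\ell_k)}+22\cdot4^{-k}m. \tag{8}$$
Put $j=k-1$ and $L=\ell_{k+2}$. Consider the classes at the end of round $j$, when $Z\le m$. At least $N_{k+2}$ of them meet $W_{k+2}$. Among these, discard those within distance $4L$ of another class; since $Z\le m$, there are at most $2\cdot4^{-j}m$. Discard also those with no $k$-clean point; there are at most $2\cdot4^{-k}m$.

Fix $r\ge\ell_k$. In each remaining class $\Gamma$, choose a $k$-clean point $w$. Let $i\ge1$ be the first integer with $\operatorname{dist}(w+ir,\Gamma)>L$. There are two cases.

(a) *Some point of $W_j$ is within $L$ of $w+ir$.* This point $u'$ belongs to another class. Some $u\in\Gamma$ is within $L$ of $w+(i-1)r$, so $\big||u'-u|-r\big|\le2L$. A pair $\{u,u'\}$ serves at most two classes. Since $Z\le m$, the number of classes in case (a), averaged over $r\sim\nu_j$, is at most $2\cdot4^{-j}m$.

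(b) *No point of $W_j$ is within $L$ of $w+ir$.* Then $\sigma_j$ is nonincreasing on $[w+ir-L,w+ir+L]$. So it equals $1$ on all of $I_w+ir$, or $0$ on all of $I'_w+ir$. For one of the two intervals $Q\in\{I_w,I'_w\}$, we therefore have $\sigma_j(x+ir)\ne\sigma_0(x)$ for every $x\in Q$. For each such $x$, one of the points $x,x+r,\dots,x+(i-1)r$ lies in
$$\Omega_r=\{z:\sigma_0(z)\ne\sigma_0(z+r)\}\cup(E_j-r).$$
The $\ell_k$ points found in this way are distinct modulo $r$. They lie within $2L$ of $\Gamma$, so different classes give different points. By (5), $|\Omega_r|\le2D(r)+2m\ell_j$. Case (b) thus contains at most $2D(r)/\ell_k+4^{-j}m$ classes.

Adding these counts and averaging over $r\sim\nu_j$ proves (8).

*Step 3: summation.* Put $S(n)=\sum_{2\le r\le n}rJ_r$. Call $k$ *light* if $\ell_kT(\ell_k)<2^k$. For light $k$,
$$\sum_{r\ge2}\min(r,2^{-k}\ell_k)J_r\le S(\ell_k)+1 .$$
Also, $\log(2^{-k}\ell_k)\sim\log\ell_{k+3}$. Since $\beta>\gamma'$, there is $k_0\ge1$, independent of $A$ and $J_1$, such that
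$$S(\ell_k)\ge\gamma'\log\ell_{k+3}\ \text{ for all light }k\ge k_0,\qquad \sum_{k\ge k_0}2^{1-k}\Delta_{k+3}\le\frac1\gamma-\frac1{\gamma'}.$$
Applying the first inequality at the last light index up to $n$ gives
$$\gamma'\sum_{k_0\le k\le n,\ k\text{ light}}\Delta_{k+3}\le S(\ell_n)\qquad\text{for every }n.$$
The sequence $d_k$ is non-negative and nonincreasing, so summation by parts yields
$$\gamma'\sum_{k\ge k_0,\ k\text{ light}}d_k\Delta_{k+3}\le\sum_{k\ge1}d_k\big(S(\ell_k)-S(\ell_{k-1})\big)\le\mathcal E .$$

In (6), use $N_j\le m$ for $j<k_0+2$. For $j=k+2$ with $k\ge k_0$, use (7) if $k$ is light and (8) otherwise. Since $\sum4^{-k}\Delta_{k+3}<\infty$, this gives
$$K(\mathcal T)\le\frac{\mathcal E}{\gamma'}+\Big(\frac1\gamma-\frac1{\gamma'}\Big)\mathcal E+O(m).\qquad∎$$

### B.3 A search driven by a word

A *word* is a finite string. Each letter is either a *label* $(k,t)\in\mathbb N_0\times\mathbb Z$ or one of STOP, END and PIN. Let $\mathcal W_m$ be the set of words of length at most $6m$ with exactly $m$ labels. For a word $\mathbf a$, put
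$$\pi(\mathbf a)=\prod_{\text{labels}}\pi_k(t),\qquad K(\mathbf a)=\sum_{\text{labels}}\log\ell_k .$$

A word is read from left to right and drives a search of the arcs. The subroutine $\mathrm{List}(z)$ reads letters until it meets its STOP. For each label $(k,t)$, it declares $z+t$ to be a start and runs $\mathrm{List}(z+t)$ before continuing.

The search runs $\mathrm{List}(0)$ and then repeats the following steps.

1. Take the leftmost declared start $w$ that has no declared end.
2. Consider the unqueried arcs $(x,y)$ with $0\le x<w\le y$. Omit those with $x\in[w',v')$ for a declared start $w'$ with declared end $v'$. Query the first remaining arc, ordering by $y$ and then by $x$.
3. If this arc is open, read a letter. If it is END, declare $y$ to be the end of $w$ and run $\mathrm{List}(y)$. If it is PIN, run $\mathrm{List}(x)$.

The search halts if a required letter is missing or of the wrong kind, or if a step is impossible. It may run forever. Let $V(\mathbf a)$ be the total weight of the closed arcs that it queries.

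**Lemma 3.** *For $\mathbf a\in\mathcal W_m$ and $0<\alpha<1$, one has $\mathbb E\,e^{\alpha V(\mathbf a)}\le(1-\alpha)^{-6m}$.*

*Proof.* After $n$ queries, let $V_n$ be the closed weight found and $O_n$ the number of open arcs found. Each query concerns a fresh arc, selected by the word and the earlier answers. For an arc of weight $u$, concavity of $a\mapsto1-e^{-au}$ gives
$$e^{-u}e^{\alpha u}+(1-e^{-u})(1-\alpha)\le1 .$$
Thus $e^{\alpha V_n}(1-\alpha)^{O_n}$ is a supermartingale. Each open arc consumes an END or a PIN, or halts the search, so $O_n\le6m$. Monotone convergence completes the proof. ∎

A *barrier* is a finite set $A\subset\mathbb N_0$ that contains $0$ and is left by no open arc. If the set of sites reached from $0$ is finite, it is a barrier. In that case, choose a barrier $A$ with the least number $m$ of intervals and, among these, with the fewest points. It has two properties.

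**(P1)** For $1\le j<m$, the site $v_j$ is the head of an open arc with tail in $A$. Otherwise $A\setminus\{v_j\}$ would be a smaller barrier with at most $m$ intervals.

**(P2)** If $m\in\mathcal K\subsetneq\{1,\dots,m\}$, some open arc goes from a gap $G_j$, with $j\ge1$ and $j\notin\mathcal K$, to a gap $G_i$ with $i\in\mathcal K$. Otherwise $\mathbb N_0\setminus\bigcup_{i\in\mathcal K}G_i$ would be a barrier with fewer intervals.

**Lemma 4.** *Fix a configuration and such a barrier $A$. To each possible forest $\mathcal T$ for $A$ one can assign a word $\mathbf a\in\mathcal W_m$, different for different marked forests, such that*
$$\pi(\mathbf a)\ge\prod_{e=\{w,w'\}\in\mathcal T}\pi_{\operatorname{mark}(e)}(w-w'),\qquad K(\mathbf a)\le K(\mathcal T),\qquad V(\mathbf a)\ge J_1m+\mathcal E .$$

*Proof.* *Families.* Attach a list of gaps to each maximal interval of ones of $\sigma_k$. At stage $0$, the list is the gap itself. When intervals merge at an odd stage, concatenate their lists. When an interval is erased at an even stage, call its list a *family*. The list that remains at the end is also a family, and it runs from $G_0$ to $G_m$.

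The families partition the gaps. Each interval of ones begins with the first gap in its list and ends with the last. The definition of level then gives:

**(F1)** If $G_j$ immediately follows $G_i$ in a family, then $|w_j-v_i|\le\ell_{\operatorname{lev}(w_j)}$.

**(F2)** If $G_j$, $j\ge1$, is the first gap of a family and $x$ lies in a gap of that family, then $|w_j-x|\le\ell_{\operatorname{lev}(w_j)}$.

*The word.* To *announce* a start $w$ during $\mathrm{List}(z)$ is to write the label $(\operatorname{lev}(w),w-z)$ and then describe the tree of $\mathcal T$ containing $w$, depth first. An edge with mark $k$, crossed from $u$ to $u'$, is written $(k,u'-u)$. An announcement therefore declares a whole tree at once.

Write the word as the search proceeds, inserting STOP where required, by these rules.

- When an open arc with tail in $A$ is found, write END.
- When the gap $G_i$ ends, announce during $\mathrm{List}(v_i)$ the start of the next gap in its family, if there is one and it is undeclared. The gap $G_0$ counts as declared and ended at the outset.
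- When an open arc with tail $x\notin A$ is found, write PIN. During $\mathrm{List}(x)$, announce the start of the first gap in the family whose gaps contain $x$.

Since $A$ is a barrier and (P1) holds, the scan from $w_j$ receives END exactly at $y=v_j$ for $j<m$. The scan from $w_m$ never receives END. Different scans query different heads, so they do not interfere.

The third rule needs a check. While $w$ is being scanned, every declared gap to its left has ended. By the second rule, if the first gap of a family is declared, then all gaps of that family to the left of $w$ have ended. But $x$ lies in a gap to the left of $w$ that has not ended. So the first gap of its family is undeclared, and in particular is not $G_0$. Thus each PIN declares a new tree, and there are at most $m$ of them.

*All gaps are found.* Each declared finite gap eventually ends. Hence a family whose first gap is declared is eventually declared in full. In particular, $G_m$ is declared. Suppose that some gap is never declared. By (P2), an open arc goes from such a gap to a declared one. This arc is eventually queried and produces a PIN, after which the family of its tail is declared. This is a contradiction.

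Every arc leaving $A$ is therefore queried, which gives $V(\mathbf a)\ge J_1m+\mathcal E$.

*Counting.* The word has $m$ labels, $m-1$ letters END, at most $m$ letters PIN and at most $3m$ letters STOP. So $\mathbf a\in\mathcal W_m$. It has one label for each edge and one initial label for each tree, whence $K(\mathbf a)\le K(\mathcal T)$. By (F1) and (F2), an initial label $(k,t)$ has $|t|\le\ell_k$, so $\pi_k(t)\ge1$. This gives the bound on $\pi(\mathbf a)$. Finally, running the search on the given configuration recovers the marked forest from $\mathbf a$. ∎

*Proof of Theorem 2.* By Lemmas 2 and 4, almost surely on the event that no infinite open path starts at $0$,
$$1\le\sum_{m\ge1}\sum_{\mathbf a\in\mathcal W_m}\pi(\mathbf a)\,\mathbf 1\{V(\mathbf a)\ge(J_1-C_0)m+\gamma K(\mathbf a)\}.$$
Choose $\alpha<1$ with $\alpha\gamma>1$. Take expectations, and apply Markov's inequality and Lemma 3. If the values of the labels are ignored, $\mathcal W_m$ contains at most $5^{6m}$ patterns. By (4),
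$$1-\theta(J,1)\le\sum_{m\ge1}\Bigg(\frac{5^6\,e^{-\alpha(J_1-C_0)}}{(1-\alpha)^6}\sum_{k\ge0}\frac{19\cdot4^k\ell_{k+3}}{\ell_k^{\alpha\gamma}}\Bigg)^m .$$
The inner series converges because $\alpha\gamma>1$. Neither it nor $C_0$ depends on $J_1$. The right side therefore tends to zero as $J_1\to\infty$. ∎

## Appendix C. Proofs for Section 3

**Lemma 5.** *Take $s=1$ for the two additive models. If $\theta(J,s)=0$, each of the three models has a unique solution, which is causal, strictly stationary and ergodic. If $\theta(J,s)>0$, the two $\mathbb N_0$-valued models have no solution.*

*Proof.* Write the equation as $Y_t=b_t+\sum_{u<t}a_{u,t}Y_u$. In (2), $a_{u,t}=\Phi_{t-u,t}$ and $b_t=\varepsilon_t$. In (3), $a_{u,t}=\varepsilon_t\Phi_{t-u,t}$ and $b_t=\varepsilon_t(1+\omega_t)$, and any solution vanishes at closed sites. Consider the sum
$$\sum_{k\ge0}\ \sum_{t_k<\dots<t_0=t}b_{t_k}\prod_{j=1}^k a_{t_j,t_{j-1}}. \tag{9}$$
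Only open paths contribute to it.

If $\theta(J,s)=0$, König's lemma shows that finitely many open paths end at $t$. Repeated substitution then shows that any solution equals (9). Conversely, (9) is a solution. It is a fixed measurable function of the iid inputs up to time $t$, which gives the stated properties.

With non-negative inputs, any $\mathbb N_0$-valued solution is at least (9). If an infinite open path ends at $t$, then a.s. infinitely many terms are at least one. This is immediate for (3). For (2) it holds because the innovations are independent of the arcs and $\mathbb P(\varepsilon_t\ge1)>0$. So there is no solution when $\theta(J,s)>0$. ∎

Changing finitely many coefficient laws does not affect $\beta$ or $s$. Theorem 1 and Lemma 5 therefore give everywhere stationarity in all three models when $s^2\beta\le1$.

*Proof of Theorem 3.* The remaining assertion follows from Theorem 2 and Lemma 5. ∎

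*Proof of Proposition 1.* The weights $c\phi$ have index $c\beta$, and $\theta(c):=\theta(c\phi,1)$ is nondecreasing. Part i) follows from Theorem 1 and Lemma 5.

Let $\beta>0$ and $c_*=\sup\{c:\theta(c)=0\}$. Fix $c_0>1/\beta$. Theorem 2, applied to $(c_0\phi_i)_{i\ge2}$, and monotonicity give $\theta(c)>0$ for large $c$, since $\phi_1>0$. On the other hand, $\sum_i(1-e^{-c\phi_i})<1$ for some $c>1$. For that $c$, the expected number of open paths from $0$ is finite. Hence $1<c_*<\infty$, and Lemma 5 gives ii).

Finally, $\theta(c)$ is the infimum over $n$ of the probability that an open path from $0$ leaves $[0,n]$. Each of these probabilities is continuous in $c$, so $\theta$ is upper semicontinuous. Letting $c\downarrow c_*$ in Theorem 1 proves iii). ∎

*Proof of Theorem 4.* It remains to treat $\beta>1$. Choose $q\ge1$ such that $\tau=T(q+1)\le1$ and $e^{-\tau}\beta>1$. Put $J'_i=e^{-\tau}J_i\mathbf 1\{i>q\}$ for $i\ge2$. By Theorem 2, choose $J'_1$ with $\theta'=\theta(J',1)>0$. Suppose that
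$$\rho:=\max_a\mathbb P(\Phi_{1t}=a)\le e^{-J_1'-1}.$$

Define $c_0=1$ and $c_y=\sum_{i=1}^y\Phi_{i,i-y}\,c_{y-i}$ for $y\ge1$. Each step uses fresh coefficients. Condition on the earlier steps, and put
$$\mathcal I=\{i:q<i\le y,\ c_{y-i}\ne0\},\qquad \Lambda=\sum_{i\in\mathcal I}J_i\le\tau.$$
If $c_{y-1}\neq0$, then $c_y\neq0$ with probability at least $1-\rho$.

In every case, $c_y\ne0$ with probability at least $e^{-\tau}\Lambda$. To see this, condition also on the terms with $i\le q$. If their sum is zero, it is enough that exactly one coefficient indexed by $\mathcal I$ is nonzero, which has probability $e^{-\Lambda}\sum_{i\in\mathcal I}(e^{J_i}-1)$. If their sum is nonzero, it is enough that all those coefficients vanish, which has probability $e^{-\Lambda}$.

Now build the cluster of $0$ for the weights $J'$ from left to right. Suppose that, before $y$, it is contained in $\{x:c_x\ne0\}$. Then $y$ joins it with probability at most $1-e^{-J_1'-1}\le1-\rho$. If $c_{y-1}=0$, this probability is at most $e^{-\tau}\Lambda$. The two constructions can thus be coupled so that the inclusion persists. Hence $M_n=\#\{0\le y\le n:c_y\ne0\}$ tends to infinity with probability at least $\theta'$.

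Let $Y$ be a causal solution. Substitution gives
$$Y_0=\sum_{y=0}^nc_y\varepsilon_{-y}+R_n,$$
where $(c_0,\dots,c_n,R_n)$ is independent of $\varepsilon_{-n},\dots,\varepsilon_0$. By the Kolmogorov–Rogozin inequality (Rogozin, 1961), a sum of $M$ independent copies of $\varepsilon_t$ with nonzero integer multipliers has no atom above $CM^{-1/2}$. Here $C$ depends only on the non-degenerate law of $\varepsilon_t$. So, for every integer $N\ge0$,
$$\mathbb P(|Y_0|\le N)\le\lim_{n\to\infty}\mathbb E\min\{1,C(2N+1)M_n^{-1/2}\}\le1-\theta'.$$
This contradicts the finiteness of $Y_0$. ∎

*Proof of Theorem 5.* By Lemma 5, it remains to produce percolation when $s^2\beta>1$ by changing finitely many weights. Choose $q\ge1$ such that $\tau=T(q+1)$ satisfies $s^2e^{-5\tau}\beta>1$. Put $J'_i=s^2e^{-5\tau}J_i\mathbf 1\{i>q\}$ for $i\ge2$. By Theorem 2, choose $J_1'$ with $\theta(J',1)>0$. Let $s'=se^{-2\tau}$, and choose an integer $L\geq1$ and $\lambda>0$ with
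$$(1-s')^L+2Le^{-\lambda}\le e^{-J_1'}. \tag{10}$$
Increase $J_1,\dots,J_{2L}$ by $\lambda$. The resulting arcs are the union of *old* arcs, with weights $J$, and independent *new* arcs, of length at most $2L$ and weight $\lambda$.

Call an old arc *effective* if it is longer than $q$, it is open, and both its ends are open. Fix a site $x$. Condition on all other sites, and on which arcs in some prescribed collection are effective. If one of the effective arcs meets $x$, then $x$ is open. Otherwise, the likelihood ratio of $x$ open to $x$ closed is at least $e^{-2\tau}$. In both cases $x$ is open with conditional probability at least $s'$.

Sequential coupling now gives two conclusions. First, whichever other arcs are effective, an arc of length $i>q$ is effective with probability at least $s'^2(1-e^{-J_i})\ge1-e^{-J_i'}$. So the effective arcs dominate independent arcs with weights $(J'_i)_{i\ge2}$. Second, given all the effective arcs, the open sites dominate an iid set of density $s'$.

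Call $(x,x+1)$ *passable* if all new arcs with tail $x$ are open and, when $x\in L\mathbb Z$, the interval $(x,x+L]$ contains an open site. These events are increasing, and they involve disjoint sets of sites and new arcs. By (10), given the effective arcs, the passable arcs dominate independent arcs of weight $J_1'$. With positive probability there is therefore an infinite path of effective and passable arcs.

Such a path a.s. visits infinitely many open sites. Let $x<x'$ be two consecutive ones. Either they are joined by an effective arc, or the path runs from $x$ to $x'$ along passable arcs through closed sites. In the second case, passability at the multiples of $L$ forces $x'-x<2L$, and passability at $x$ makes the new arc $(x,x')$ open. The modified model thus has an infinite open path with positive probability. By translation invariance, its percolation probability is positive. ∎
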